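# The Exact Price of Resisting FDR-Controlled Membership Inference in Overparameterized Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A membership inference attack that screens a pool of candidates is useful only if few of the records it names are wrong. We ask how many records such an attack can name when the model builder may use *any* learning algorithm of a prescribed accuracy. We give asymptotically exact answers for isotropic Gaussian linear regression, mean estimation and two-class classification, under a Gaussian prior, with $n$ training records in dimension $p\gg n$. When members form a fixed fraction of the pool and $n\log n\ll p\ll n^2/\log n$, we determine the false discovery level below which the builder can prevent all discoveries, and the minimax number of discoveries above it. When members are rare and $p$ is of order $n\log(N/n)$ for a pool of size $N$, we determine the minimax fraction of members identified. In both regimes, one explicit attack attains the bound against every learner, and an explicit learner attains it against every attack, including attacks that analyze all candidates jointly.

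## 1 Introduction

Membership inference attacks (MIAs) try to tell which records were used to train a released model. Hong, Lee and Ahn [8] observed that an adversary usually faces a whole pool of candidates, so that the relevant error is the false discovery rate (FDR). They built local FDR attacks from the residuals of ridge regression. They also computed the smallest FDR level at which these attacks can make a discovery, and showed that a large ridge penalty suppresses them.

Their work leaves three questions. Can false discoveries be controlled without their conditional sufficiency assumption? Can this be done without knowing how the model was tuned? How is the power of an FDR-controlled attack tied to the accuracy of the model?

For a model builder, the third question is a minimax problem. The builder is not restricted to ridge regression, and the adversary is not restricted to residuals. What the builder needs to know is the least exposure that any learner of a given accuracy can guarantee against all attacks. We solve this problem asymptotically in two overparameterized regimes of the standard Gaussian models. Accuracy is measured by an effective sample size $n_{\rm eff}$, the number of records an unconstrained learner would need to do equally well.

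**Contributions.**

- We give two attacks that control the false discovery proportion for every learner in these models. They use no knowledge of the learner and no sufficiency assumption (Proposition 3).
- For a fixed non-member proportion and $n\log n\ll p\ll n^2/\log n$, we find an explicit constant $c_q$ such that $n_{\rm eff}=c_qn^2/p$ is the threshold for preventing all discoveries at level $q$. Above the threshold we find the minimax number of discoveries (Theorem 4).
- For rare members, with $2n\log(N/n)/p\to\kappa\in(0,\infty)$, we find the minimax power (Theorem 7). In mean estimation and classification it is the smallest $\tau\in[0,1]$ with
$$\lim n_{\rm eff}/n\le 1-(1-\tau)e^{-\kappa(1-\tau)}.$$
At $\kappa=2$, for example, a learner can keep $86\%$ of the effective sample size and expose a vanishing fraction of its members. Every learner that keeps $87\%$ exposes more than $79\%$ of them.

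All proofs are in Appendix A.

### 1.1 Related work

**Attacks on a given learner.** Tan et al. [17] and Dorseuil et al. [6] analyze single-record attacks on particular linear estimators. Zhao et al. [20] and Hong et al. [8] introduced FDR control. The requirement that no posterior membership probability be large also appears in the membership privacy of Li et al. [12].

**Tracing every accurate learner.** Fingerprinting arguments show that sufficiently accurate learners can always be traced [3, 7, 4, 1]. Voitovych et al. [18] ask for the exact trade-off between accuracy and the number of traceable records. Translated to our notation, their Euclidean result traces $\Omega(n_{\rm eff})$ records on a hard instance, at false positive rate $\xi$, once $n_{\rm eff}\ge Cn^2\log(1/\xi)/p$. These results hold up to constants and test one record at a time. We obtain exact constants in Gaussian models, with matching defenses. Section 4.2 shows that single-record tests cannot reach the frontier in general. Lemma 9 is a version of the fingerprinting lemma from this literature.

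**Coding and planted recovery.** Algorithm 2 is a form of Moulin's penalized mutual information decoder [14], which is known to outperform correlation thresholding. The zero-exposure point $1-e^{-\kappa}$ is the counterpart of the Gaussian fingerprinting capacity [19, 14] and of the all-or-nothing threshold in sparse regression [16]. What we add is the whole frontier for partial exposure, over all learners, with a growing training set. The exponentially tapered weights in Section 4.2 resemble the power allocation of Joseph and Barron [9]. Lemma 11 adapts the planting argument of Mossel et al. [13] and Lee et al. [11].

## 2 Setup and performance criteria

### 2.1 Multiple-target membership inference

Let $\beta\sim\mathcal N(0,(s/p)\mathrm{Id})$. Given $\beta$, the pool $(x_i,y_i)_{i\le N}$ is i.i.d. from one of two models.

- **Regression.** $x\sim\mathcal N(0,\mathrm{Id})$ and $y=x^\top\beta+\mathcal N(0,1-s)$, with $s\in(0,1)$ fixed.
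- **Location.** $x=y\beta+\mathcal N(0,\mathrm{Id})$, where $y\equiv1$ (mean estimation) or $y$ is a uniform sign (classification). Here $s$ may vary with $n$, subject to $1/C\le s\le Cp/n$ for a constant $C$.

A training set $I\subset[N]$ is drawn independently of the data. We let $n\to\infty$ in one of two regimes.

- **Dense.** Each candidate joins $I$ independently with fixed probability $1-\pi_0\in(0,1)$. We set $n=(1-\pi_0)N$ and assume $n\log n\ll p\ll n^2/\log n$.
- **Rare.** $I$ is a uniform $n$-subset, $L:=\log(N/n)\to\infty$, and $2nL/p\to\kappa\in(0,\infty)$.

A *learner* is any randomized map from the training records to a nonzero $\theta\in\mathbb R^p$. An *attack* is any randomized map from the pool and $\theta$ to a set of declared members. Both know the model and the sampling scheme. Our attacks also apply to any richer release from which $\theta$ can be computed.

We may assume that the attack knows $\beta$. Indeed, it can draw $\beta'$ from the Gaussian posterior given the pool, and $(\beta',\text{pool},I,\theta)$ has the same law as $(\beta,\text{pool},I,\theta)$.

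### 2.2 Performance criteria

Let $R$ be the number of declared members and $V$ the number of non-members among them. Write $\mathrm{FDP}=V/\max\{R,1\}$ and $\mathrm{TPP}=(R-V)/n$. "With high probability" (w.h.p.) means with probability tending to one.

**Definition 1 (Validity).** *An attack is $q$-valid if $\mathrm{FDP}\le q$ w.h.p.*

Validity implies $\limsup\mathrm{FDR}\le q$. It also excludes the attack that ignores the data and names everyone with probability $q$. See [15] for this weakness of control in expectation.

**Definition 2 (Effective sample size).** $n_{\rm eff}=(p/s)\cot^2\angle(\theta,\beta)$.

The sum $\sum y_ix_i$ over $k\to\infty$ records, $k\le n$, has $n_{\rm eff}\sim k$. By Lemma 9, no learner exceeds $(1+o_P(1))n$. After optimal rescaling, $\theta$ has squared error $(1+o_P(1))(1/s+n_{\rm eff}/p)^{-1}$. In regression this is the excess prediction risk.

## 3 Learner-agnostic attacks and matching defenses

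### 3.1 Two attacks

Put $v=\beta/\|\beta\|$ and $d=p-1$, and write $x_i=b_iv+g_i$ with $g_i\perp v$. Choose the sign of $\theta$ so that $\langle\theta,v\rangle\ge0$. Let $\theta_\perp$ be its component in $v^\perp$, and let $u=\theta_\perp/\|\theta_\perp\|$ (a fixed unit vector of $v^\perp$ if $\theta_\perp=0$). Let $P_T$ be the projection onto $\mathrm{span}\{g_i:i\in T\}$. We write $\varphi,\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

Both attacks rest on one fact: the vectors $g_i$ of non-members are standard Gaussian and independent of everything the learner saw.

In the dense regime, define
$$k_n=\begin{cases}n^2/p&\text{(location)},\\[2pt] n^2/\big(2p\log(p/n)\big)&\text{(regression)},\end{cases}\qquad N_0=N^{2/3}+\frac{N^{3/2}}{\sqrt{p\log N}},\qquad \delta_n=k_n^{-1/8}.$$
Then $1\ll k_n\ll N_0\ll N/\log N$. Let $u_U$ be the normalization of $u-P_Uu$. If this vector vanishes, let $u_U$ be a unit vector orthogonal to $v$ and $(g_i)_{i\in U}$, chosen as a function of them.

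**Algorithm 1: Stepwise attack (dense regime)**

1. Start from $U=\emptyset$. While $\max_i|\langle u_U,g_i\rangle|>3\sqrt{\log N}$, add the first maximizer to $U$. If the final $U$ has $|U|>N_0$, return it.
2. Set $G_i=\mathrm{sign}(y_i)\langle u_U,g_i\rangle$, $N(z)=\#\{i:|y_i|\ge z\}$, and $A(z,t)=\{i\notin U:|y_i|\ge z,\ G_i\ge t\}$.
3. Minimize $\pi_0N(z)\bar\Phi(t)/|A(z,t)|$ subject to $|A(z,t)|\ge N_0$. Call the minimum $\hat q$ and the minimizing set $\hat A$.
4. Let $\ell=\lfloor\min\{N_0,\ |U|(q-\delta_n)/(\hat q-q+\delta_n)_+\}\rfloor$, reading the ratio as $\infty$ if its denominator is zero. If $\ell<\sqrt{k_n}$, reset $\ell=0$.
5. Return $U$ together with $\ell$ uniformly chosen elements of $\hat A$.

Step 1 removes the records that are conspicuous on their own. Step 3 applies a Benjamini–Hochberg estimate [2] to what remains.

**Algorithm 2: Best-subset attack (rare regime)**

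1. Set $\alpha=d/2-n$, $\lambda=L+\frac12\log(d/n)+\sqrt L$, and $\varrho(T)=\|u-P_Tu\|^2$.
2. Let $\hat T$ minimize $F(T)=\varrho(T)e^{\lambda|T|/\alpha}$ over $|T|\le n$, with ties going to smaller sets.
3. Return $\hat T$ if $|\hat T|\ge4n/(q\sqrt L)$, and $\emptyset$ otherwise.

### 3.2 False discovery guarantee

**Proposition 3.** *Fix $q\in(0,1)$, either model, and any learner. Algorithm 1 is $q$-valid in the dense regime. If $I$ is a uniform $n$-subset, $N>n$ and $d>2n$, then Algorithm 2 satisfies $\mathbb P(\mathrm{FDP}>q)\le e^{-n}$.*

### 3.3 Two defenses

Let $\mu$ be the limiting mean of $|y|$, so $\mu=1$ for location and $\mu=\sqrt{2/\pi}$ for regression. Let $\zeta\sim\mathcal N(0,\mathrm{Id})$ be fresh noise.

**Algorithm 3: Interpolating resampled labels (dense regime)**

*Input:* a number $\nu\ge0$, and a bounded interval $\mathcal Z$ on which a standard normal has conditional mean $m'>0$.

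1. Mark each record independently with probability $\nu k_n/n$. In regression, mark it instead if $2\bar\Phi(|y_i|)<\nu k_n/n$.
2. Put $\chi=(sn/p)m'\mu$. Give each unmarked member the label $t_i=\chi y_i+\mathrm{sign}(y_i)Z_i$, where the $Z_i$ are independent standard normals conditioned to lie in $\mathcal Z$.
3. Let $\theta_0$ be the point closest to $\zeta/\sqrt p$ that satisfies $x_i^\top\theta_0=t_i$ for all unmarked members.
4. Return $\theta=\theta_0+(nm'\mu)^{-1}\sum_{\text{marked members}}y_ix_i$.

The marked members are given up. The rest receive scores drawn from a piece of the non-member distribution, which keeps their likelihood ratios bounded. Adding Gaussian noise to an average would instead shift the scores, and a Gaussian shift has an unbounded likelihood ratio.

A *profile* is a nonincreasing $a:(0,1]\to[0,\infty)$ with $\int_0^1a^2\le1$. Write $r_a(t)=1-\int_0^ta^2$.

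**Algorithm 4: Rank-weighted average (rare regime)**

*Input:* a profile $a$.

1. Rank the members by decreasing $|y_i|$, breaking ties at random.
2. Give the member $i$ of rank $k$ the weight $w_i=\mathrm{sign}(y_i)\big(\int_{(k-1)/n}^{k/n}a^2\big)^{1/2}$.
3. Return $\theta=\sum_{i\in I}w_ix_i+\sqrt{r_a(1)}\,\zeta$.

## 4 Minimal FDR level and minimax power

### 4.1 Minimal attainable FDR level

For $K>1$ let $m(K)=K\varphi(\Phi^{-1}(1/K))$, the mean of the top $1/K$ fraction of a standard normal. Set $m(1)=0$. For $q\in(0,\pi_0]$ define
$$K_q=\frac{\pi_0(1-q)}{(1-\pi_0)q},\qquad c_q=\mu^2m(K_q)^2 .$$
The function $c_q$ decreases continuously and strictly from $\infty$ to $0$. For $q<\pi_0$ and $c>c_q$, put
$$R^\star(c,q)=\inf_{q<q'<\pi_0}\ (c-c_{q'})\frac{q'}{q'-q}\ >0 .$$

**Theorem 4.** *Consider either model in the dense regime, and fix $q\in(0,\pi_0)$ and $c>0$. Call a learner $c$-accurate if $n_{\rm eff}\ge cn^2/p$ w.h.p.*

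*(a) If $c<c_q$, some instance of Algorithm 3 is $c$-accurate and satisfies $\min_i\mathbb P(i\notin I\mid\text{pool},\theta)>q$ w.h.p. Every $q$-valid attack on it has $R=0$ w.h.p.*

*(b) If $c>c_q$, Algorithm 1 has $R\ge(R^\star(c,q)-o_P(1))k_n$ against every $c$-accurate learner.*

*(c) If $c>c_q$ and $\epsilon>0$, some instance of Algorithm 3 is $c$-accurate and holds every $q$-valid attack to $R\le(R^\star(c,q)+\epsilon)k_n$ w.h.p.*

The formula for $R^\star$ describes optimal play. The builder protects most members at a local FDR $q'>q$, which yields accuracy $c_{q'}$. It gives up $(c-c_{q'})k_n$ members to supply the rest. The adversary finds those members and then lengthens its list by the factor $q'/(q'-q)$.

Solving $c_q=c$ gives a counterpart of Proposition 7 of [8] that holds over all learners and all attacks.

**Corollary 5.** *In the setting of Theorem 4, let*
$$q^\star(c)=\Big[1+\Big(\frac1{\pi_0}-1\Big)m^{-1}\big(\sqrt c/\mu\big)\Big]^{-1}.$$
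*If $q>q^\star(c)$, every $c$-accurate learner admits a $q$-valid attack with $R\to\infty$ in probability. If $q<q^\star(c)$, some $c$-accurate learner leaves every $q$-valid attack empty w.h.p.*

At $\pi_0=0.9$ and $q=0.2$, the values used in [8], we have $K_q=36$. Hence $c_q\approx3.36$ in regression and $c_q\approx5.28$ in the location model. In classification with $sn/p\to\sigma$, the infimum of the limiting test errors compatible with no discoveries is $\Phi(-\sigma\,m(K_q))$.

### 4.2 Asymptotic detection power

Let $h$ be the limiting decreasing quantile function of $|y|$. Thus $h\equiv1$ for location and $h(t)=\Phi^{-1}(1-t/2)$ for regression.

**Definition 6.** *For $\tau\in[0,1]$, a profile $a$ is $\tau$-admissible if*
$$r_a(t)\ge r_a(\tau)e^{-\kappa(t-\tau)}\qquad\text{for all }t\in[\tau,1].$$
*For $\eta\in(0,1]$, let $\tau^\star(\eta)$ be the least $\tau$ for which some $\tau$-admissible profile has $(\int_0^1ah)^2\ge\eta$.*

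The choice $\tau=1$, $a=h$ is always feasible, and Lemma 10 shows that the least value is attained.

**Theorem 7.** *Consider either model in the rare regime, and fix $q\in(0,1)$ and $\eta\in(0,1]$.*

*(a) Against every learner with $n_{\rm eff}/n\ge\eta-o_P(1)$, Algorithm 2 has $\mathrm{TPP}\ge\tau^\star(\eta)-o_P(1)$.*

*(b) For a suitable sequence of profiles, Algorithm 4 has $n_{\rm eff}/n\ge\eta-o_P(1)$, and every $q$-valid attack on it has $\mathrm{TPP}\le\tau^\star(\eta)+o_P(1)$. The same bound holds for every attack with $R=O(n)$.*

**Corollary 8.** *We have $\tau^\star(\eta)=\min\{\tau:E(\tau)\ge\eta\}$, where*
$$E(\tau)=1-(1-\tau)e^{-\kappa(1-\tau)}$$
*in the location model, and*
$$E(\tau)=\int_0^\tau h^2+\kappa\Big(\int_\tau^1h(t)e^{-\kappa(t-\tau)/2}\,dt\Big)^2$$
*in regression with $\kappa\le\sqrt{2\pi e}$.*

**Exposure can jump.** In the location model, $\tau^\star=0$ exactly when $\eta\le1-e^{-\kappa}$. If $\kappa>1$, then just above this point $\tau^\star$ jumps to the positive root of $\tau=1-e^{-\kappa\tau}$.

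**Joint attacks are necessary.** Take the location model with $\kappa>1$ and $\theta=\sum_Iy_ix_i$. Theorem 7 gives power tending to one. Now consider a test that sees only $(\beta,\theta,x_i,y_i)$. It must detect a correlation $n^{-1/2}$ in $p$ independent Gaussian pairs. For a member, its log-likelihood ratio has mean $-\frac p2\log(1-1/n)\sim L/\kappa$ and variance $p/n=O(L)$. Fix $\gamma\in(1/\kappa,1)$. At false positive rate $O(n/N)$, its power is at most $o(1)+O(e^{\gamma L}n/N)\to0$.

**The ridge penalty does not protect.** In regression, a ridge estimator with any fixed penalty is almost surely a combination of all the member covariates with nonzero coefficients. So $I$ is the only set of size at most $n$ with $\varrho=0$, and Algorithm 2 returns $I$ once $\sqrt L\ge4/q$.

**The level $q$ does not affect $\tau^\star$.** Under the weaker constraint $\mathrm{FDR}\le q$, the minimax expected power tends to $q+(1-q)\tau^\star$. To attain it, name everyone with probability just below $q$ and otherwise run Algorithm 2 at a small level. For the upper bound, combine Theorem 7(b) with $\mathbb P(R>Bn)\le q/(1-1/B)$ and let $B\to\infty$.

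## 5 Discussion

In the models and regimes studied here, the three questions of Section 1 have complete asymptotic answers. False discoveries can be controlled for every learner, the attack needs no knowledge of the tuning, and accuracy determines the unavoidable exposure. The optimal defenses shape how each record enters the model. When more accuracy is required, they give up some records to protect the others.

The results have several limits. They assume Gaussian data with identity covariance and a Gaussian prior, and the adversary sees $\theta$ rather than only its predictions on the pool. Both regimes have $p/n\to\infty$. In isotropic regression the explainable variance is then small, so the frontier describes relative efficiency. In the location model it also covers errors of constant order. We do not determine the minimax frontier when both $p/n$ and $\pi_0$ are fixed. Finally, Algorithms 1, 3 and 4 run in polynomial time, but Algorithm 2 does not. We do not know whether an efficient attack can attain $\tau^\star$.

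## A Proofs

### A.1 Preliminaries

Given $\beta$, in both models $g_i$ is standard Gaussian on $v^\perp$ and independent of $(b_i,y_i)$. Moreover
$$b_i=\omega y_i+\xi_i,\qquad\omega=\sqrt s\,\big(1+O_P(p^{-1/2})\big),$$
where $\xi_i$ is centered Gaussian, independent of $y_i$, with variance at most one. In regression, $y_i$ is centered Gaussian with variance $1+O_P(p^{-1/2})$. Over $O(n)$ records, the maxima of $|y_i|$ and $|\xi_i|$ are $O_P(\sqrt{\log n})$.

The singular values of a $k\times d$ standard Gaussian matrix, $k\le d$, lie in $[\sqrt d-2\sqrt k,\sqrt d+2\sqrt k]$ with probability at least $1-2e^{-k/2}$ [5]. Hence the Gram matrix $\Gamma$ of $(g_i)_{i\in I}$ satisfies
$$\|\Gamma-p\,\mathrm{Id}\|=O_P(\sqrt{np})=o_P(p).\tag{1}$$
This bound passes to all principal submatrices. It remains true if one more independent Gaussian vector is added. In the dense regime it holds for the whole pool.

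**Lemma 9.** *There is a random $e\in\mathbb R^I$ with $\|e\|_2=O_P(n/\sqrt p)$ and $\|e\|_\infty=O_P(\sqrt{n\log n/p})$ such that, for every learner,*
$$\sqrt{p\,n_{\rm eff}}=(1+o_P(1))\langle u,S\rangle+O_P(\sqrt p),\qquad S:=\sum_{i\in I}(y_i+e_i)g_i .$$

*Proof.* Normalize $\theta=\rho v+\sqrt{1-\rho^2}\,u$, and let $X,y$ be the training data. Given these data, the learner's output and $\beta$ are independent. The identities below are odd in $\theta$, so our sign convention does not affect them.

In the location model, the posterior of $\beta$ has mean $X^\top y/(p/s+|I|)$ and covariance $\mathrm{Id}/(p/s+|I|)$. Thus
$$(p/s+|I|)\|\beta\|\rho=\langle\theta,X^\top y\rangle+O_P(\sqrt p).$$
Take $e=0$. Then $X^\top y=(\|\beta\||I|+O_P(\sqrt n))v+S$, and so
$$(1+o_P(1))\,p\rho/\sqrt s=\sqrt{1-\rho^2}\,\langle u,S\rangle+O_P(\sqrt p).\tag{2}$$

In regression, put $H=(XX^\top+(p/s-p)\mathrm{Id})^{-1}$. The posterior has mean $\bar\beta=X^\top Hy$ and covariance at most $(s/p)\mathrm{Id}$. Define $e=(p/s)Hy-y$. Since $XX^\top=bb^\top+\Gamma$, (1) gives $\|(p/s)H-\mathrm{Id}\|=O_P(\sqrt{n/p})$. This bounds $\|e\|_2$.

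The leave-one-out identity reads $(Hy)_j=H_{jj}(y_j-x_j^\top\bar\beta_{-j})$, where $\bar\beta_{-j}$ omits record $j$. Given $\beta$, the vector $x_j$ is independent of $\bar\beta_{-j}$, and $\max_j\|\bar\beta_{-j}\|=O_P(\sqrt{n/p})$ by (1). A Gaussian union bound then bounds $\|e\|_\infty$.

Finally, $\|\beta\|\rho=\langle\theta,\bar\beta\rangle+O_P(p^{-1/2})$ and $(p/s)\bar\beta=O_P(n)v+S$. This gives (2) again.

In both models $\|S\|=O_P(\sqrt{np})$ and $s=O(p/n)$. So (2) implies $\rho\le O_P(1)\sqrt{1-\rho^2}+o_P(1)$, whence $(1-\rho^2)^{-1/2}=O_P(1)$. Divide (2) by $\sqrt{1-\rho^2}$. ∎

### A.2 Proof of Proposition 3

*Algorithm 1.* Run Step 1 on the members alone. This produces at most $N+1$ directions, which given $\beta$ and $I$ are independent of the non-members. The probability that some non-member exceeds the threshold in one of them is at most $(N+1)N\cdot N^{-9/2}$. So w.h.p. the actual run equals the members-only run, and $U\subset I$.

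For the members-only run, the pairs $(|y_i|,G_i)$ of non-members are conditionally i.i.d., with $G_i$ standard normal and independent of $y_i$. The empirical distribution function of $k$ i.i.d. vectors in a fixed dimension is uniformly within $O_P(k^{-1/2})$ of its mean, uniformly in their law [10]. Writing $n(z)=\#\{i\in I:|y_i|\ge z\}$, we get, uniformly in $z,t$,
$$|A(z,t)\setminus I|=\pi_0N(z)\bar\Phi(t)+O_P(\sqrt N),\qquad n(z)=(1-\pi_0)N(z)+O_P(\sqrt N).\tag{3}$$

The fraction of non-members in $\hat A$ is therefore $\hat q+O_P(N^{-1/6})$. Since $\ell=0$ or $\ell\ge\sqrt{k_n}$, Chebyshev's inequality for the sample in Step 5 gives
$$V\le\ell\big(\hat q+O_P(N^{-1/6}+k_n^{-1/4})\big)=\ell\big(\hat q+o_P(\delta_n)\big).$$
Step 4 ensures $\hat q\ell\le(q-\delta_n)(|U|+\ell)$. Hence $V\le qR$ w.h.p.

*Algorithm 2.* Condition on $\beta$, $I$, the members and $\theta$. Take $U\subset I$ with $\varrho(U)>0$, and $J\subset I^c$ with $|J|=j\ge1$ and $|U|+j\le n$. After projecting out $(g_i)_{i\in U}$, the vectors indexed by $J$ span a uniformly random $j$-dimensional subspace. So
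$$\varrho(U\cup J)/\varrho(U)\sim\mathrm{Beta}(a_0,j/2),\qquad a_0=(d-|U|-j)/2 .$$
Note that $a_0-\alpha\ge n/2$. The digamma function is increasing and satisfies $\log x-1/x\le\psi(x)\le\log x$. Therefore
$$\log\mathbb E\Big(\frac{\varrho(U)}{\varrho(U\cup J)}\Big)^{\alpha}=\int_0^{j/2}\big[\psi(a_0+x)-\psi(a_0-\alpha+x)\big]dx\le\frac j2\log\frac dn+1 .$$

Sum $e^{-(\lambda-\sqrt L)|J|}(\varrho(U)/\varrho(U\cup J))^\alpha$ over all such pairs. The mean of the sum is at most
$$2^ne\sum_j\frac{N^j}{j!}\Big(\frac nN\Big)^j\le e^{3n}.$$
With probability at least $1-e^{-n}$, every term is therefore at most $e^{4n}$. That is,
$$F(U)\le F(U\cup J)\exp\big((4n-\sqrt L\,|J|)/\alpha\big).$$
This inequality is trivial when $\varrho(U)=0$ or $J=\emptyset$.

Apply it to $\hat U=\hat T\cap I$ and $\hat J=\hat T\setminus I$. If $F(\hat T)>0$, optimality forces $\sqrt L|\hat J|\le4n$. If $F(\hat T)=0$, then $F(\hat U)=0$ and the tie rule gives $\hat J=\emptyset$. In both cases
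$$|\hat J|\le4n/\sqrt L,\qquad F(\hat U)\le e^{4n/\alpha}\min F .\tag{4}$$
Step 3 now gives $\mathrm{FDP}\le q$. ∎

### A.3 Proof of Theorem 4

**Part (b).** Work on the event $U\subset I$. There is nothing to prove if $|U|\ge R^\star k_n$. The same is true if $\hat q\le q-\delta_n$, since then $\ell=\lfloor N_0\rfloor\gg k_n$. Assume that neither holds. Taking $A=[N]\setminus U$ in Step 3 shows that $\hat q\le\pi_0+o(1)$. Put $\bar q=\min\{\hat q,\pi_0\}$.

Since $u=P_Uu+\|u-P_Uu\|u_U$, Lemma 9 and the Cauchy–Schwarz inequality give
$$(c-o_P(1))\,n^2\le\|P_US\|^2+\langle u_U,S\rangle_+^2 .\tag{5}$$

*The second term of (5).* Every set $A(z,t)$ has size less than $N_0$ or at most $\pi_0N(z)\bar\Phi(t)/\bar q$. Fix $\epsilon>0$ and put $K=K_{\bar q}+\epsilon$, which is bounded. By (3),
$$|A(z,t)\cap I|\le K\,n(z)\bar\Phi(t)+O_P(N_0)$$
uniformly in $z,t$. Define $t_K$ by $\bar\Phi(t_K)=1/K$. From $G_i\le t_K+(G_i-t_K)_+$ we get
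$$\sum_{i\in I\setminus U}|y_i|G_i\le t_K\sum_{i\in I\setminus U}|y_i|+\int_0^\infty\!\!\int_{t_K}^\infty|A(z,t)\cap I|\,dt\,dz .$$
By the stopping rule, the integrand vanishes outside a box of area $O_P(\log N)$. We also have $N_0\log N=o(n)$, $\sum_U|y_i|=o_P(n)$, and $\int_0^\infty n(z)\,dz=(\mu+o_P(1))n$. So the right side is at most
$$\mu n\Big(t_K+K\int_{t_K}^\infty\bar\Phi\Big)+o_P(n)=\mu n\,m(K)+o_P(n).$$
The records of $U$ are orthogonal to $u_U$. The vector $e$ contributes at most $3\|e\|_2\sqrt{|I|\log N}=o_P(n)$ to $\langle u_U,S\rangle$. Letting $\epsilon\downarrow0$ gives
$$\langle u_U,S\rangle_+^2\le(c_{\bar q}+o_P(1))n^2 .\tag{6}$$

*The first term of (5).* By (1), $\|P_US\|\le(1+o_P(1))p^{-1/2}\|(\Gamma(y+e))_U\|$. A Gaussian union bound gives
$$(\Gamma y)_j=\|g_j\|^2y_j+O_P(\sqrt{np\log n})$$
uniformly in $j$. Also
$$\|(\Gamma e)_U\|\le p\sqrt{|U|}\,\|e\|_\infty+\|\Gamma-p\,\mathrm{Id}\|\,\|e\|_2 .$$
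Since $|U|=O(n^2/p)$ and $p\gg n\log n$, these bounds yield
$$\|P_US\|\le(1+o_P(1))\Big(p\sum_Uy_i^2\Big)^{1/2}+o_P(n).$$

Next,
$$\sum_Uy_i^2\le(|U|/k_n+o_P(1))\,n^2/p .$$
This is immediate in the location model. In regression, let $z_n=2\log(n/k_n)\sim2\log(p/n)$. Then $\sum_Uy_i^2\le|U|z_n+\sum_I(y_i^2-z_n)_+$, and the last sum is $O_P(k_n)=o_P(n^2/p)$ by the Gaussian tail bound.

*Conclusion.* Together with (5) and (6), this shows $|U|\ge(c-c_{\bar q}-o_P(1))k_n$. By Step 4,
$$R\ge\min\Big\{N_0,\ \frac{|U|\,\hat q}{\hat q-q+\delta_n}\Big\}-\sqrt{k_n}-1 .$$
Consider any sequence of values $\hat q\to q'\in[q,\pi_0]$. If $q'=q$, the bound divided by $k_n$ diverges, because $c>c_q$. Otherwise its lower limit is at least $(c-c_{q'})q'/(q'-q)\ge R^\star$. This proves (b).

**Parts (a) and (c).** Fix $q'\in(q,\pi_0)$. Choose a bounded interval $\mathcal Z$ of Gaussian measure $1/K_1$, with $K_1<K_{q'}$. By approximating the top $1/K_{q'}$ tail, we can make $c':=(m'\mu)^2$ as close to $c_{q'}$ as we like.

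Extend the marks to all candidates, and let $J_0$ be the set of unmarked members. There are $k=(\nu+o_P(1))k_n$ marked members, and their squared labels sum to $(\nu+o_P(1))n^2/p$. In regression this holds because the squared marking threshold is asymptotic to $2\log(p/n)$ and the overshoot has bounded mean.

*Step 1: leave-one-out fits.* Put $\varepsilon_n=\sqrt{n/p}$, so that $n^{-1/2}\ll\varepsilon_n\ll(\log n)^{-1/2}$. For $J=J_0$ or $J=J_0\setminus\{i\}$, let $\bar\theta_J=X_J^\top(X_JX_J^\top)^{-1}t_J$. All estimates in this step are uniform over these $J$.

By (1), $\|\bar\theta_J\|=O_P(\varepsilon_n)$. Chebyshev's inequality, the bound on the marked labels, and the bounds on maxima give
$$b_J^\top t_J=\sqrt s\,n\big(\chi+m'\mu+O_P(\varepsilon_n)\big),\qquad\|b_J\|^2/p=sn/p+O_P(\varepsilon_n).$$
Also $\|b_J\|\,\|t_J\|=O_P(\sqrt s\,n)$, and $\chi+m'\mu=(1+sn/p)m'\mu$. The Sherman–Morrison formula and (1) now give
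$$\langle v,\bar\theta_J\rangle=\frac{b_J^\top\Gamma_J^{-1}t_J}{1+b_J^\top\Gamma_J^{-1}b_J}=\frac{\sqrt s\,n}{p}\,m'\mu\,\big(1+O_P(\varepsilon_n)\big).\tag{7}$$

Let $i$ be any unmarked candidate, member or not, and let $J=J_0\setminus\{i\}$. Given $\beta$, the vector $g_i$ is independent of $\bar\theta_J$. From (7) and a Gaussian union bound,
$$x_i^\top\bar\theta_J=\chi y_i+O_P(\varepsilon_n\sqrt{\log n})=\chi y_i+o_P(1).\tag{8}$$
Let $p\sigma_i^2$ be the squared distance from $x_i$ to the row space of $X_J$. It is at least the smallest eigenvalue of the Gram matrix of all the $g_j$ in the pool. It is at most $\|x_i\|^2=\|g_i\|^2+O_P(s\log n)$. Hence $\sigma_i=1+o_P(1)$ uniformly in $i$.

*Step 2: accuracy.* The vector $\theta_0$ equals $\bar\theta_{J_0}$ plus the projection of $\zeta/\sqrt p$ onto the null space of $X_{J_0}$. So $\|(\theta_0)_\perp\|\to1$ in probability. By (7) and $p^{-1/2}\ll n/p$,
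$$\langle v,\theta_0\rangle=(\sqrt s\,n/p)(\sqrt{c'}+o_P(1)).$$
Given $\beta$, the $g_i$ of marked members are independent of $\theta_0$. Therefore
$$\langle v,\theta\rangle=\frac{\sqrt s\,n}{p}\Big(\frac{c'+\nu}{\sqrt{c'}}+o_P(1)\Big),\qquad\|\theta_\perp\|^2=\frac{c'+\nu}{c'}+o_P(1).$$
Thus $n_{\rm eff}=(c'+\nu+o_P(1))n^2/p$.

*Step 3: local FDRs.* Let $\mathcal W$ be generated by $\beta$, the pool, the marks, the memberships of marked candidates, $\theta_0$, and the attack's randomness. The output of any attack is $\mathcal W$-measurable.

Let $f_i$ be the density of $t_i$ given $y_i$. It equals $K_1\varphi(t-\chi y_i)$ on a set where $|t-\chi y_i|$ is bounded by a constant, and vanishes elsewhere. Let $\phi$ and $\phi_J$ be the densities of $\zeta/\sqrt p$ and $X_J\zeta/\sqrt p$. If the unmarked training set is $J$, Algorithm 3 replaces the law of $X_J\zeta/\sqrt p$ by that of $t_J$ and keeps the null-space component. So $\theta_0$ has density
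$$\phi(\theta_0)\prod_{j\in J}f_j(x_j^\top\theta_0)\Big/\phi_J(X_J\theta_0).$$

Given $\mathcal W$ and all other memberships, the likelihood ratio for $i\in I$ is therefore
$$\frac{f_i(x_i^\top\theta_0)}{\sigma_i^{-1}\varphi\big((x_i^\top\theta_0-x_i^\top\bar\theta_{J_0\setminus\{i\}})/\sigma_i\big)} .$$
Fix $K_2\in(K_1,K_{q'})$. By (8) and $\sigma_i=1+o_P(1)$, the event $\mathcal E$ that all these ratios are at most $K_2$ holds w.h.p. On $\mathcal E$, the corresponding posterior probabilities of non-membership are at least
$$q''=\frac{\pi_0}{\pi_0+(1-\pi_0)K_2}>q'.$$
By the tower property, $\mathbb P(i\notin I\mid\mathcal W)\ge q''\,\mathbb P(\mathcal E\mid\mathcal W)$ for all unmarked $i$. The right side does not depend on $i$, and it exceeds $q'$ w.h.p. When $\nu=0$, the same argument applies with $\sigma(\text{pool},\theta)$ in place of $\mathcal W$.

*Step 4: discoveries.* It follows that w.h.p. $\mathbb E[\mathrm{FDP}\mid\mathcal W]\ge q'(R-k)/R$ whenever $R>0$. A $q$-valid attack has $\mathbb E[\mathrm{FDP}\mid\mathcal W]\le q+o_P(1)$. Hence w.h.p.
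$$(q'-q-o_P(1))\,R\le q'k .$$

For (a), choose $q'$ and $\mathcal Z$ with $c'>c$, and take $\nu=0$, so that $k=0$. For (c), choose $q'$ nearly attaining $R^\star$, $c'$ close to $c_{q'}$, and $\nu$ slightly larger than $c-c'$. ∎

### A.4 Proof of Theorem 7

We first prove two lemmas.

**Lemma 10.** *Let $a_n$ be profiles and let $\tau_n\to\tau$. Suppose that $r_{a_n}(t)\ge r_{a_n}(\tau_n)e^{-\kappa(t-\tau_n)}-o(1)$ for each $t\in(\tau,1]$. Then some $\tau$-admissible profile $a$ has $\int ah\ge\liminf\int a_nh$.*

*Proof.* We have $a_n(t)\le t^{-1/2}$. By Helly's theorem, we may pass to a subsequence along which $a_n\to a$ pointwise and $r_{a_n}(1)$ converges. Since $t^{-1/2}h(t)$ is integrable, $\int a_nh\to\int ah$.

By Fatou's lemma, $a$ is a profile and $e_0:=r_a(1)-\lim r_{a_n}(1)\ge0$. Bounded convergence on $[t,1]$ gives $r_{a_n}(t)\to r_a(t)-e_0$ for each $t>0$. If $\tau<t'\le t$, then eventually $r_{a_n}(\tau_n)\ge r_{a_n}(t')$. Hence
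$$r_a(t)-e_0\ge(r_a(t')-e_0)e^{-\kappa(t-\tau)}.$$
Let $t'\downarrow\tau$ and use $e_0\ge0$. ∎

For the next lemma, condition on $\beta$, and suppose the learner's output has a density that is symmetric in the training records. For $|U|\le n$, let $f_U$ be the output density when the learner is trained on the records of $U$ and $n-|U|$ fresh records, averaged over the fresh ones. Put
$$\Psi(U)=\log f_U(\theta)-L|U| .$$

**Lemma 11.** *Let $B\ge1$, and let an attack satisfy $R\le Bn$. With probability at least $1-3e^{-n}$, its true discoveries lie in a set $U\subset I$ with*
$$\Psi(U)\ge\max_{U'\subset I}\Psi(U')-(7+\log B)n .$$

*Proof.* Let $J$ range over the $n$-subsets of $[N]$. The posterior probability of $I=J$ is proportional to $f_J(\theta)$. Let $\bar f_U$ be the average of $f_J$ over $J\supset U$. For $U\subset I$ put
$$W_U=\binom Nn^{-1}\sum_{J\cap I=U}f_J(\theta).$$
A uniform $J$ contains $U$ with probability between $e^{-n-L|U|}$ and $e^{-L|U|}$. Each of the three conclusions below holds with probability at least $1-e^{-n}$.

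(i) Order $I$ at random, and let $U$ occupy a fixed set of positions. Given $U$ and the pool, $\theta$ has density $\bar f_U$, so $\mathbb E[f_U(\theta)/\bar f_U(\theta)]\le1$. Sum over the $2^n$ sets of positions and apply Markov's inequality. This gives $\bar f_U(\theta)\ge(2e)^{-n}f_U(\theta)$ for all $U\subset I$. Hence
$$\bar f_\emptyset(\theta)\ge(2e^2)^{-n}\max_{U\subset I}e^{\Psi(U)} .$$

(ii) Given $I$, the members and $\theta$, the non-members are fresh records. So $W_U$ has conditional mean at most $e^{\Psi(U)}$. By Markov's inequality,
$$\sum_{U\subset I}W_Ue^{-\Psi(U)}\le(2e)^n .$$

(iii) Given the attack's view, the set $T$ of true discoveries has at most $\sum_{j\le n}\binom{\lfloor Bn\rfloor}{j}\le(eB)^n$ possible values. So its realized value has posterior probability at least $(e^2B)^{-n}$. Every $J$ producing this value contains $T$, and hence
$$\sum_{T\subset U\subset I}W_U\ge(e^2B)^{-n}\bar f_\emptyset(\theta).$$

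Combining the three bounds gives the claim, since $5+2\log2<7$. ∎

Let $h_n$ be the nonincreasing step function on $(0,1]$ with values $|y_i|$, $i\in I$. The empirical law of these values and its second moment converge, so $h_n\to h$ in $L^2$ in probability.

**Part (a).** Let $\sigma_{\max}^2=\|\Gamma\|$. Let $a_n$ be the nonincreasing step function with values $\sqrt n\,|\langle u,g_i\rangle|/\sigma_{\max}$, $i\in I$. It is a profile. Lemma 9 and the rearrangement inequality give
$$\int a_nh\ge\sqrt\eta-o_P(1).$$
By (1), uniformly over $U\subset I$,
$$\varrho(U)=1-\sum_{i\in U}\langle u,g_i\rangle^2/\sigma_{\max}^2+o_P(1).$$

Put $\tau_n=|\hat U|/n$. Then $\varrho(\hat U)\ge r_{a_n}(\tau_n)-o_P(1)$. The set $U_t$ of the $\lceil nt\rceil$ members with the largest $|\langle u,g_i\rangle|$ has $\varrho(U_t)\le r_{a_n}(t)+o_P(1)$. Now apply (4) to compare $\hat U$ with $U_t$. Since $\lambda n/\alpha\to\kappa$ and $n/\alpha\to0$, we obtain, uniformly in $t$,
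$$r_{a_n}(t)\ge r_{a_n}(\tau_n)e^{-\kappa(t-\tau_n)}-o_P(1).$$

Suppose that $\tau_n\le\tau^\star-\epsilon$ with probability bounded away from zero along a subsequence. We can then pick outcomes on which this holds, all the error terms tend to zero, and $\tau_n$ converges. Lemma 10 contradicts the definition of $\tau^\star$. Finally, Step 3 of Algorithm 2 gives $\mathrm{TPP}\ge\tau_n-4/(q\sqrt L)$.

**Part (b).** Let $\tau=\tau^\star(\eta)$, and let $a^\star$ be $\tau$-admissible with $(\int a^\star h)^2\ge\eta$. Fix $\delta\in(0,1)$ and run Algorithm 4 with $a=\sqrt{1-\delta}\,a^\star$. Then $r:=r_a=\delta+(1-\delta)r_{a^\star}\ge\delta$. For $t\ge\tau+\epsilon$, admissibility gives
$$r(t)\ge r(\tau)e^{-\kappa(t-\tau)}+\delta(1-e^{-\kappa\epsilon}).\tag{9}$$

*Accuracy.* Since $\sum w_i^2+r(1)=1$, the vector $\theta_\perp$ is standard Gaussian on $v^\perp$. Also $\langle\theta,v\rangle=\omega\sum|w_i||y_i|+O_P(1)$. The Cauchy–Schwarz inequality on each cell gives $\sum|w_i||y_i|\ge\sqrt n\int ah_n$. Hence $n_{\rm eff}/n\ge(1-\delta)\eta-o_P(1)$. We also have $\|\theta\|^2=O_P(p)$.

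*An upper bound on $f_U$.* For $U\subset I$, let $D_U=\|\theta_\perp-P_U\theta_\perp\|^2$. The weights outside $U$ and the noise carry total squared mass at least $r(|U|/n)$. So (1), with $\zeta_\perp$ added, gives
$$D_U\ge(1-o_P(1))\,d\,r(|U|/n)\quad\text{uniformly in }U .$$

In the definition of $f_U$, condition on the fresh pairs $(b,y)$ and on the tie-breaking. The $v^\perp$ component of the output is then an isotropic Gaussian centered in $\mathrm{span}\{g_i:i\in U\}$. The $v$ component is an independent Gaussian of variance at least $\delta$. Maximizing over the center and the variance gives
$$f_U(\theta)\le(2\pi\delta)^{-1/2}(2\pi eD_U/d)^{-d/2}.$$
Thus, uniformly in $U\subset I$,
$$\log f_U(\theta)\le-\tfrac d2\log\big(2\pi e\,r(|U|/n)\big)+o_P(p).\tag{10}$$

*A lower bound at one set.* Let $k_0=\lceil\tau n\rceil$, and let $U_0$ consist of the first $k_0$ ranks. By (1), $D_{U_0}\le(1+o_P(1))\,d\,r(\tau)$.

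For $|U|=k_0$, let $\gamma_U$ be the centered Gaussian density with variance $p/n$ on $\mathrm{span}(v,(g_i)_{i\in U})$ and variance $r(\tau)$ on the orthogonal complement. If $U$ occupies a fixed set of positions in a random ordering of $I$, then $\theta$ has density $f_U$ given the records of $U$. Summing over positions gives
$$\mathbb E\sum_{U\subset I,\ |U|=k_0}\gamma_U(\theta)/f_U(\theta)\le2^n .$$
So w.h.p. $f_{U_0}(\theta)\ge(2e)^{-n}\gamma_{U_0}(\theta)$. The $k_0+1$ directions of variance $p/n$ contribute $O_P(n\log(p/n))=o_P(p)$ to $\log\gamma_{U_0}(\theta)$. Therefore
$$\log f_{U_0}(\theta)\ge-\tfrac d2\log\big(2\pi e\,r(\tau)\big)-o_P(p).\tag{11}$$

*Conclusion.* We have $nL=\kappa d/2+o(p)$. For all $U\subset I$ with $t=|U|/n\ge\tau+\epsilon$, (9)–(11) give
$$\Psi(U)-\Psi(U_0)\le\frac d2\log\frac{r(\tau)e^{-\kappa(t-\tau)}}{r(t)}+o_P(p)\le-\frac d2\log\big(1+\delta(1-e^{-\kappa\epsilon})\big)+o_P(p).$$
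Since $p\gg n$, Lemma 11 shows that every attack with $R\le Bn$ has $\mathrm{TPP}<\tau+\epsilon$ w.h.p. A $q$-valid attack has $R\le n/(1-q)$ w.h.p., so it agrees w.h.p. with such an attack.

The bounds on accuracy and on $\Psi$ do not involve the attack. Letting $\delta$ and $\epsilon$ tend to zero slowly enough with $n$ completes the proof. ∎

### A.5 Proof of Corollary 8

We show that $E(\tau)$ is the maximum of $(\int ah)^2$ over $\tau$-admissible profiles. Suppose every such profile satisfies $\int_\tau^1ah\le\sqrt{r_a(\tau)}\,M$ for some number $M$. Since $\int_0^\tau a^2=1-r_a(\tau)$, two applications of the Cauchy–Schwarz inequality give
$$\Big(\int_0^1ah\Big)^2\le\int_0^\tau h^2+M^2 .$$

*Location.* Put $\gamma=1-e^{-\kappa(1-\tau)}$. Admissibility at $t=1$ gives $\int_\tau^1a^2\le\gamma\,r_a(\tau)$. So we may take $M^2=(1-\tau)\gamma$, and the bound is $E(\tau)$.

Equality holds for the profile equal to $E(\tau)^{-1/2}$ on $(0,\tau]$ and $\gamma E(\tau)^{-1/2}$ on $(\tau,1]$. For this profile, $r_a$ is linear on $[\tau,1]$ and agrees with the convex function $r_a(\tau)e^{-\kappa(t-\tau)}$ at both ends. It is therefore admissible.

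*Regression.* Put $w(t)=\sqrt\kappa\,e^{-\kappa(t-\tau)/2}$, $\Lambda=h/w$, and $M=\int_\tau^1hw$. Admissibility says that $\int_\tau^ta^2\le r_a(\tau)\int_\tau^tw^2$ for all $t\ge\tau$. Since $\max_xx\varphi(x)=(2\pi e)^{-1/2}$ and $\kappa\le\sqrt{2\pi e}$,
$$(\log\Lambda)'=\frac\kappa2-\frac1{2h\varphi(h)}\le0 .$$
Integrating the admissibility constraint over the level sets of $\Lambda$ gives $\int_\tau^1a^2\Lambda\le r_a(\tau)M$. Hence
$$\int_\tau^1ah\le\Big(\int_\tau^1a^2\Lambda\Big)^{1/2}\Big(\int_\tau^1w^2\Lambda\Big)^{1/2}\le\sqrt{r_a(\tau)}\,M ,$$
and the bound is $E(\tau)$.

Equality holds for the profile equal to $h/\sqrt{E(\tau)}$ on $(0,\tau]$ and $Mw/\sqrt{E(\tau)}$ on $(\tau,1]$. It meets the admissibility constraint with equality. It is nonincreasing because $M=\int_\tau^1w^2\Lambda\le\Lambda(\tau)$. ∎
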